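# Projected relaxations of alternating projections: the critical constant parameter is 2√2 − 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the iteration $x_{k+1}=P_A(x_k+\lambda_k(P_AP_Bx_k-x_k))$, where $A,B$ are closed convex subsets of a Hilbert space whose distance $\delta$ is attained. For a constant parameter $\lambda>0$ and in dimension at least three, we show that $\|x_k-P_Bx_k\|\to\delta$ for all such sets and all $x_0\in A$ if and only if $\lambda\le\lambda^*=2\sqrt2-1$. Below $\lambda^*$ the iterates converge weakly. Above $\lambda^*$ they cycle for a tetrahedron and a line in $\mathbb R^3$. Weak convergence also holds for arbitrary $\lambda_k\in[\varepsilon,4-\sqrt5-\varepsilon]$, for arbitrary $\lambda_k\in[5/3,\lambda^*-\varepsilon]$, and for slowly varying $\lambda_k\in[\varepsilon,\lambda^*-\varepsilon]$. For constant $\lambda\in(\lambda^*,1.9]$, the worst asymptotic mean square residual is of order $(\lambda-\lambda^*)\delta^2$.

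**Key words:** alternating projection method, over-relaxation, inconsistent feasibility problem, cycle, weak convergence

**AMS Subject Classification:** 65K05, 47H09

## 1. Introduction

Let $A$ and $B$ be nonempty closed convex subsets of a real Hilbert space $\mathcal H$. We assume throughout that the distance $\delta=\inf_{a\in A,\,b\in B}\|a-b\|$ is attained, but not that $\delta=0$. The problem is to find a point of $A$ nearest to $B$. Its solutions are the fixed points of $T=P_AP_B$ [CG59], and the sequence $(T^kx_0)$ converges weakly to one of them [BB94].

We use two standard facts on the metric projection onto a closed convex set $D$ (see [BC17]). First, for $y\in D$,
$$y=P_Dx\iff\langle x-y,\,d-y\rangle\le0\ \text{ for all }d\in D.\tag{1}$$
Second, $P_D$ is firmly nonexpansive, that is, $\|P_Dx-P_Dx'\|^2\le\langle P_Dx-P_Dx',x-x'\rangle$.

Cegielski and Suchocka [CS08] studied the relaxed alternating projection method (RAP-method)
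$$x_0\in A,\qquad x_{k+1}=P_A\bigl(x_k+\lambda_k(Tx_k-x_k)\bigr).\tag{2}$$
In their paper the coefficient in (2) is the product of a relaxation parameter and a step size $\sigma_k$. Here $\lambda_k$ denotes the whole coefficient. They proved weak convergence for relaxation parameters in $[\varepsilon,2-\varepsilon]$, with $\sigma_k$ computed from an upper bound on $\delta$. If only the current bound $\|Tx_k-P_Bx_k\|$ is used, their step size for general $A$ lies in $[1/2,1]$, so it acts as a damping.

No damping is needed if $A\cap B\ne\emptyset$ or if $A$ is affine: then (2) converges for all $\lambda_k\in[\varepsilon,2-\varepsilon]$ (see [CS08, Section 1] and [Com94]). It is remarked in [CS08] that no such guarantee is available for disjoint sets in general. The best general bound known to us is $3/2$. It follows from the fact that $T$ is $2/3$-averaged [OY02, CY15].

Larger ranges have been obtained for related methods under additional assumptions: a quadratic smooth term in forward–backward splitting [CKCH23], operators with a common fixed point [CRZ25], or two affine subspaces [Tha25]. The result closest in spirit is that of Nilsson, Åkerman and Giselsson [NAG25]. They determine, by a Lyapunov analysis, the exact parameter region of an extended Douglas–Rachford method for convex minimization. None of these results covers (2) for general $A$ and $B$.

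This leaves the question of how far the undamped method can be relaxed. For constant parameters the answer is
$$\lambda^*=2\sqrt2-1=1.828\ldots$$
Theorem 1 gives a cycle for every larger value, and Theorem 9 gives weak convergence for every smaller positive value. Theorem 9 also covers three classes of variable parameters.

Beyond $3/2$ the iterates need not be Fejér monotone, so the argument of [CS08] is not sufficient. We combine inequalities (1) written for pairs of iterates one and two steps apart. Combining such inequalities across time is the multiplier technique of Zames and Falb [ZF68], brought to optimization in [LRP16]. The use of cycles to delimit parameter regions is developed in [GDT23].

Section 2 contains the example and shows that it cannot be realized in the plane. In Section 3 we derive two descent inequalities, and in Section 4 we deduce weak convergence. Section 5 describes the method at $\lambda^*$ and slightly above it.

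## 2. Cycles of relaxed alternating projections

Throughout the paper $\rho=\sqrt2-1$. Thus
$$\rho^2+2\rho=1,\qquad\lambda^*=1+2\rho=2-\rho^2.$$

**Theorem 1** *Let $\Lambda>\lambda^*$. There exist a tetrahedron $A\subset\mathbb R^3$, a line $B\subset\mathbb R^3$ and distinct vertices $x^+,x^-\notin\operatorname{Fix}T$ of $A$ such that*
$$P_A\bigl(x^\pm+\lambda(Tx^\pm-x^\pm)\bigr)=x^\mp\quad\text{for every }\lambda\ge\Lambda.$$
*Hence the sequence (2) started at $x^+$ has period two whenever all $\lambda_k\ge\Lambda$. If $\Lambda\le1.9$, then moreover*
$$\|Tx^\pm-x^\pm\|^2\ge6(\Lambda-\lambda^*)\delta^2.\tag{3}$$

**Proof.** Let $\gamma=\sqrt{2\rho}$, so that $\rho^2+\gamma^2=1$. Consider the plane vectors
$$\bar x=(2\rho^2-1,\,2\rho\gamma),\qquad\bar y=(\rho^2,\,\rho\gamma),\qquad\bar t=(\rho^2,\,0).$$
We have $\|\bar x\|=1$ and $\langle\bar x,\bar y\rangle=\|\bar y\|^2=\rho^2$. Further,
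$$\|\bar t\|^2=\rho^4=17-12\sqrt2=0.0294\ldots,\qquad\beta:=\langle\bar x,\bar t\rangle=31-22\sqrt2=-0.1126\ldots,$$
and therefore
$$2(1+\beta)=64-44\sqrt2=\lambda^*(1-\rho^4).\tag{4}$$

Define $h>0$ by $h^2=(1-\rho^4)(1-\lambda^*/\Lambda)$, and let $\delta=4\rho^3/h$. Put
$$x^\pm=(\pm\bar x,h),\qquad y^\pm=(\pm\bar y,-\delta),\qquad t^\pm=(\pm\bar t,0).$$
Let $A=\operatorname{conv}\{x^+,x^-,t^+,t^-\}$, and let $B$ be the line through $y^+$ and $y^-$. The set $A$ lies in the upper half-space and contains $0$, while $B$ is horizontal and contains $(0,0,-\delta)$. So the distance between the sets is $\delta$. The points $x^\pm$ have distance at least $\delta+h$ from $B$, so they are not fixed points of $T$.

Both sets are invariant under the half-turn about the vertical axis. It therefore suffices to consider $x^+$.

Since $\langle\bar x-\bar y,\bar y\rangle=0$, we have $P_Bx^+=y^+$. The vector $v=y^+-t^+=(0,\rho\gamma,-\delta)$ satisfies
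$$\langle v,t^--t^+\rangle=0,\qquad\langle v,x^\pm-t^+\rangle=\pm4\rho^3-\delta h\le0.$$
By (1), $Tx^+=t^+$.

Let $\lambda\ge\Lambda$ and
$$n=x^++\lambda(t^+-x^+)-x^-=\bigl((2-\lambda)\bar x+\lambda\bar t,\ -\lambda h\bigr).$$
By (4) and since $\lambda>1.8$,
$$\begin{aligned}
\langle n,t^+-x^-\rangle&=2(1+\beta)-\lambda(1-\rho^4-h^2)=\lambda^*(1-\rho^4)(1-\lambda/\Lambda)\le0,\\
\langle n,t^--t^+\rangle&=-2\bigl(2\beta+\lambda(\rho^4-\beta)\bigr)<0,\\
\langle n,x^+-x^-\rangle&=2\bigl(2-\lambda(1-\beta)\bigr)<0.
\end{aligned}\tag{5}$$
Thus $\langle n,d-x^-\rangle\le0$ for every vertex $d$ of $A$, and (1) gives $P_A(x^-+n)=x^-$.

Finally, $\|t^+-x^+\|^2\ge1$ because $\beta<0$. For $\Lambda\le1.9$ we also have
$$\frac1{\delta^2}=\frac{1-\rho^4}{16\rho^6\Lambda}(\Lambda-\lambda^*)\ge6(\Lambda-\lambda^*),$$
which proves (3). ■

**Remark 2** The cycle is stable. For $\lambda>\Lambda$ all inequalities in (5) are strict. By continuity of $T$, every point of $A$ sufficiently close to $x^\pm$ is then mapped exactly to $x^\mp$.

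The next lemma will show that three dimensions are needed for such an example with $\lambda<2$.

**Lemma 3** *Let $\dim\mathcal H\le2$, $x\in A$ and $z\in\operatorname{Fix}T$. Then $\langle x-Tx,Tx-z\rangle\ge0$.*

**Proof.** Put $y=P_Bx$, $t=Tx$, $u=x-y$ and $v=y-t$. If $\delta=0$, then $z\in A\cap B$ and
$$\langle x-t,t-z\rangle=\langle u,y-z\rangle+\langle v,t-z\rangle+\langle v,t-x\rangle+\|v\|^2.$$
Each term is nonnegative by (1).

Let $\delta>0$. We may assume that $\mathcal H=\mathbb R^2$, $z=0$ and $P_Bz=(0,-\delta)$. In this proof subscripts denote coordinates. By (1), $x_2\ge0$, $t_2\ge0$ and $y_2\le-\delta$. The inequalities $\langle v,t-z\rangle\ge0$ and $\langle u,y-P_Bz\rangle\ge0$ give
$$v_1t_1\ge(t_2-y_2)t_2\ge t_2^2,\qquad u_1y_1\ge-u_2(y_2+\delta)\ge0.$$
If $t_1\ne0$, then $y_1t_1=t_1^2+v_1t_1>0$. Hence $u_1t_1\ge0$ in every case, and
$$\langle x-t,t\rangle=u_1t_1+v_1t_1+(x_2-t_2)t_2\ge x_2t_2\ge0.\qquad■$$

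**Remark 4** In $\mathbb R^3$, Fejér monotonicity can fail for every $\lambda>3/2$. For $\varphi\in(0,\pi/2)$ and $\varepsilon>0$ take
$$A=\{\xi:\xi_3\ge\varepsilon|\xi_2|\},\qquad B=(0,0,-1/\varepsilon)+\mathbb R(\cos\varphi,\sin\varphi,0),$$
and $x_0=(\cos2\varphi,\sin2\varphi,\varepsilon\sin2\varphi)$. By (1), $0\in\operatorname{Fix}T$ and $Tx_0=(\cos^2\varphi,0,0)$. The point $x_0+\lambda(Tx_0-x_0)$ lies within $O(\varepsilon)$ of $A$. Therefore, as $\varepsilon\to0$,
$$\|x_1\|^2-\|x_0\|^2\to\lambda\sin^2\varphi\,\bigl[\lambda(1+3\cos^2\varphi)-2(1+2\cos^2\varphi)\bigr].$$
The limit is positive if $\lambda>3/2$ and $\varphi$ is small.

## 3. Descent inequalities for the RAP-method

From now on $(x_k)$ is generated by (2) with $\lambda_k\in(0,2]$. Denote $y_k=P_Bx_k$, $t_k=Tx_k$ and
$$u_k=x_k-y_k,\qquad v_k=y_k-t_k,\qquad w_k=x_k-t_k=u_k+v_k.$$
For two consecutive iterates denote
$$e_k=t_k-x_{k+1},\qquad\tau_k=t_{k+1}-t_k,\qquad p_k=v_{k+1}-v_k,\qquad s_k=w_k+w_{k+1}.$$
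Note that $x_k-x_{k+1}=w_k+e_k$ and $e_k=-\tau_k-w_{k+1}$. By (1), for all $i,j$,
$$a_{i,j}:=\langle v_i,t_i-t_j\rangle\ge0,\qquad b_{i,j}:=\langle u_i,y_i-y_j\rangle\ge0.$$

**Lemma 5** *For every $k$ and every $z\in\operatorname{Fix}T$,*
$$\langle v_k,w_k\rangle\le0,\qquad\|v_k\|^2+\|w_k\|^2\le\|u_k\|^2,\tag{6}$$
$$\|e_k\|^2\le(\lambda_k-1)\langle w_k,e_k\rangle,\tag{7}$$
$$\|\tau_k\|^2+\|p_k\|^2+\|u_{k+1}-u_k\|^2\le\|x_{k+1}-x_k\|^2\le\lambda_k^2\|w_k\|^2,\tag{8}$$
$$\|w_k\|\le2\|s_k\|+3\|e_k\|,\tag{9}$$
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\lambda_k\bigl[(\lambda_k-1)\|w_k\|^2-(\|v_k\|^2-\delta^2)-(\|u_k\|-\delta)^2\bigr].\tag{10}$$

**Proof.** To obtain (6), apply (1) to $t_k=P_Ay_k$ with $d=x_k$. To obtain (7), apply (1) to $x_{k+1}=P_A(x_k-\lambda_kw_k)$ with $d=t_k$. Inequality (8) follows from the firm nonexpansivity of $P_A$ and $P_B$ and from $x_k\in A$.

By (8), $\|w_{k+1}-w_k\|\le\sqrt2\,\|w_k+e_k\|$. Hence $2\|w_k\|\le\|s_k\|+\sqrt2(\|w_k\|+\|e_k\|)$, which implies (9).

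In our notation, [CS08, Lemma 2] with $\tilde\delta=\delta$ states that
$$\langle x_k-z,w_k\rangle\ge\|v_k\|^2-\delta\|u_k\|+\langle u_k,w_k\rangle.$$
Since $2\langle u_k,w_k\rangle=\|u_k\|^2+\|w_k\|^2-\|v_k\|^2$, we get
$$2\langle x_k-z,w_k\rangle\ge\|w_k\|^2+(\|v_k\|^2-\delta^2)+(\|u_k\|-\delta)^2.$$
Now (10) follows from $\|x_{k+1}-z\|\le\|x_k-\lambda_kw_k-z\|$. ■

Since $\|v_k\|\ge\delta$, inequality (10) reduces the convergence question to the summability of $\|w_k\|^2$. To study this sum, fix $\mu\in(0,1)$ and define
$$\eta=1-\mu,\qquad\kappa=1-\frac{\mu^2}{4\eta},$$
$$W_k=\eta\|v_k\|^2+\frac\mu2\|w_k\|^2,\qquad q_k=p_k-w_{k+1}-\frac{\mu}{2\eta}\tau_k.$$

**Lemma 6** *For every $k$,*
$$\begin{aligned}W_k-W_{k+1}={}&2\eta\,b_{k+1,k}+(1+\eta)a_{k+1,k}+\mu\,a_{k,k+1}+\langle e_k,\mu w_k-e_k\rangle\\&+\eta\|q_k\|^2+\frac\mu2\|s_k\|^2+\mu\langle s_k,\tau_k\rangle+\kappa\|\tau_k\|^2.\end{aligned}\tag{11}$$

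**Proof.** We omit the index $k$ and mark the index $k+1$ by a prime. We have
$$b_{k+1,k}=\langle w'-v',\tau+p\rangle,\qquad a_{k+1,k}=\langle v',\tau\rangle,\qquad a_{k,k+1}=\langle p-v',\tau\rangle.$$
In the sum of the first three terms on the right of (11), the multiples of $\langle v',\tau\rangle$ cancel. Since $2\langle v',p\rangle=\|v'\|^2-\|v\|^2+\|p\|^2$, this sum equals
$$\eta(\|v\|^2-\|v'\|^2)-\eta\|p\|^2+\langle p,2\eta w'+\mu\tau\rangle+2\eta\langle w',\tau\rangle.$$
After adding $\eta\|q\|^2+\kappa\|\tau\|^2$ we obtain
$$\eta(\|v\|^2-\|v'\|^2)+\eta\|w'\|^2+(\mu+2\eta)\langle w',\tau\rangle+\|\tau\|^2.$$
Adding $\langle e,\mu w-e\rangle=-\mu\langle w,\tau+w'\rangle-\|\tau+w'\|^2$ gives
$$\eta(\|v\|^2-\|v'\|^2)-\mu\langle w',s\rangle-\mu\langle s,\tau\rangle.$$
It remains to note that $2\langle w',s\rangle=\|s\|^2+\|w'\|^2-\|w\|^2$. ■

Identity (11) alone already takes us well past $3/2$.

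**Lemma 7** *Let $0<\varepsilon<1<\Lambda<4-\sqrt5$. There exist $\alpha,c>0$, depending only on $\varepsilon$ and $\Lambda$, such that $U_k=\rho^2\|v_k\|^2+\alpha\|w_k\|^2$ satisfies*
$$U_k-U_{k+1}\ge c\|w_k\|^2\quad\text{whenever }\lambda_k\in[\varepsilon,\Lambda].$$

**Proof.** Choose $\mu\in(\Lambda-1,\,3-\sqrt5)$ and put $U_k=(\rho^2/\eta)W_k$. We keep the abbreviations of the previous proof.

Suppose that $1<\lambda_k\le\Lambda$. We have $\kappa-\mu/2=(\mu^2-6\mu+4)/(4\eta)>0$. Use (7) in (11) and minimize over $\tau$. This gives
$$W_k-W_{k+1}\ge(1+\mu-\Lambda)\|e\|^2+\frac\mu2\Bigl(1-\frac\mu{2\kappa}\Bigr)\|s\|^2.$$
Both coefficients are positive, so the claim follows from (9).

Suppose that $\varepsilon\le\lambda_k\le1$. By convexity of $A$, $\xi:=x'-x=-\lambda_kw$. Put $\psi=y'-y=\tau+p$ and $r=1/\lambda_k-1\ge0$. Then
$$w=-(1+r)\xi,\qquad w'=-\tau-r\xi,\qquad\|\tau\|^2\le\|\psi\|^2\le\langle\xi,\psi\rangle\le\|\xi\|^2.$$
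From $0\le a_{k+1,k}+b_{k+1,k}=\langle w',\psi\rangle-\langle v',p\rangle$ we get
$$\|v\|^2-\|v'\|^2\ge\|p\|^2-2\langle w',\psi\rangle=\|\psi\|^2+\|\tau\|^2+2r\langle\xi,\psi\rangle\ge2(1+r)\|\tau\|^2.$$
Moreover,
$$\|w\|^2-\|w'\|^2=(1+2r)\|\xi\|^2-\|\tau\|^2-2r\langle\xi,\tau\rangle\ge(1+r)(\|\xi\|^2-\|\tau\|^2).$$
Consequently, $W_k-W_{k+1}\ge\min\{2\eta,\mu/2\}\,\lambda_k\|w\|^2$. ■

The coefficient $\kappa$ vanishes exactly at $\mu=2\rho=\lambda^*-1$. For this value, the term $\mu\langle s_k,\tau_k\rangle$ is no longer controlled by the squares in (11). We handle it by comparing iterates of the same parity. Define
$$\theta_k=\frac{\lambda^*-\lambda_k}{\lambda_k-1}\ \text{ if }\lambda_k\ge\frac53,\qquad\theta_k=0\ \text{ otherwise}.$$

**Lemma 8** *There exist absolute constants $c,C>0$ and a real sequence $(V_k)$ with*
$$\bigl|V_k-\rho^2\|v_k\|^2\bigr|\le C\|w_k\|^2\quad\text{for all }k,\tag{12}$$
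*such that, whenever $\lambda_k,\lambda_{k+2}\ge5/3$,*
$$V_k-V_{k+1}\ge c\|s_k\|^2+\theta_k(1-4\theta_k)\|e_k\|^2.\tag{13}$$

**Proof.** Take $\mu=2\rho$. Then $\eta=\rho^2$, $\kappa=0$ and
$$p_k=q_k+w_{k+1}+\tau_k/\rho.\tag{14}$$
Put $X_k=x_{k+2}-x_k$ and $f_k=\theta_ke_k$. By (8), each of the vectors $w_{k+1},e_k,\tau_k,p_k,s_k,q_k,X_k,f_k,f_{k+1}$ has norm at most an absolute multiple of $\|w_k\|$. Also $0\le a_{k,k+1}\le a_{k,k+1}+a_{k+1,k}=\langle p_k,\tau_k\rangle$.

We write $\simeq$ and $\gtrsim$ for equality and inequality up to a term $R_k-R_{k+1}$, where $R_k$ is defined for all $k$ and $|R_k|$ is at most an absolute multiple of $\|w_k\|^2$. It suffices to show that $W_k-W_{k+1}\gtrsim$ the right-hand side of (13), because the terms $R_k$ can then be absorbed into $V_k$.

Fix $k$ with $\lambda_k,\lambda_{k+2}\ge5/3$, and denote
$$Z=t_{k+2}-t_k,\qquad q^\pm=q_{k+1}\pm q_k,\qquad s^\pm=s_{k+1}\pm s_k,\qquad Y=q^++\tfrac12s^++Z/\rho.$$
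Then $w_{k+2}-w_k=s^-$ and $X_k=Z+s^-$.

*Step 1: the inner projection onto $A$.* Since all $a_{i,j}$ are nonnegative,
$$a_{k,k+1}\simeq a_{k+1,k+2}\ge a_{k+1,k+2}-a_{k+1,k}-a_{k,k+2}=-\langle p_k,Z\rangle.$$
By (14) and $Z=\tau_k+\tau_{k+1}$,
$$-2\rho\langle p_k,Z\rangle+2\rho\langle s_k,\tau_k\rangle=-2\rho\langle q_k,Z\rangle-\|Z\|^2+R_k-R_{k+1},$$
where $R_k=2\rho\langle w_k,\tau_k\rangle-\|\tau_k\|^2$. By (7), $\langle e_k,\mu w_k-e_k\rangle\ge\theta_k\|e_k\|^2$. Hence (11) yields
$$W_k-W_{k+1}\gtrsim\theta_k\|e_k\|^2+G,\tag{15}$$
where
$$G=\rho^2\|q_k\|^2+\rho\|s_k\|^2-2\rho\langle q_k,Z\rangle-\|Z\|^2.$$

*Step 2: the projection onto $B$.* By (14), $v_{k+2}-v_k=Y+\frac12s^-$. Hence $u_{k+2}-u_k=\frac12s^--Y$ and $y_{k+2}-y_k=Y+\frac12s^-+Z$. The scalar product of the last two vectors is $b_{k,k+2}+b_{k+2,k}\ge0$. Thus
$$I:=\|Y\|^2+\langle Y,Z\rangle-\tfrac12\langle s^-,Z\rangle-\tfrac14\|s^-\|^2\le0.\tag{16}$$

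*Step 3: the outer projection onto $A$.* For $j\in\{k,k+2\}$ we have $1+\theta_j=2\rho/(\lambda_j-1)>0$ and
$$x_j-\lambda^*w_j+f_j-x_{j+1}=(1+\theta_j)(x_j-\lambda_jw_j-x_{j+1}).$$
By (1), it follows that $x_{j+1}=P_A(x_j-\lambda^*w_j+f_j)$. Firm nonexpansivity gives
$$\|X_{k+1}\|^2\le\langle X_{k+1},\,X_k-\lambda^*s^-+f_{k+2}-f_k\rangle,$$
and therefore
$$\|X_{k+1}\|^2\le\|X_k-\lambda^*s^-\|^2+2\langle X_{k+1},f_{k+2}-f_k\rangle.$$
We have $\|X_k-\lambda^*s^-\|^2=\|X_k\|^2-2\lambda^*J$, where
$$J=\langle s^-,Z\rangle+\tfrac12\rho^2\|s^-\|^2.$$
Since $\rho/\lambda^*<1/4$,
$$\begin{aligned}\frac\rho{\lambda^*}\langle X_{k+1},f_{k+2}-f_k\rangle&\le\tfrac1{64}\|X_{k+1}\|^2+2\|f_k\|^2+2\|f_{k+2}\|^2\\&\simeq\tfrac1{64}\|X_k\|^2+4\|f_k\|^2.\end{aligned}$$
Consequently, $\frac1{64}\|X_k\|^2+4\theta_k^2\|e_k\|^2\gtrsim\rho J$. Together with (15) and (16), this gives
$$W_k-W_{k+1}\gtrsim\theta_k(1-4\theta_k)\|e_k\|^2+(G+\rho I+\rho J)-\tfrac1{64}\|X_k\|^2.\tag{17}$$

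*Step 4: a sum of squares.* In $G+\rho I+\rho J$ we substitute
$$\|q_k\|^2\simeq\tfrac14(\|q^+\|^2+\|q^-\|^2),\qquad\|s_k\|^2\simeq\tfrac14(\|s^+\|^2+\|s^-\|^2),$$
and $2\langle q_k,Z\rangle=\langle q^+-q^-,Z\rangle$. We also add the term
$$\langle\rho^2Y-\rho Z,\ q^-+\tfrac12s^-\rangle=\rho^2\bigl(\|q_{k+1}+\tfrac12s_{k+1}\|^2-\|q_k+\tfrac12s_k\|^2\bigr)\simeq0.$$
The terms containing $Z$ then add up to
$$\langle Z,\rho(Y-q^+)-Z\rangle=\tfrac12\rho\langle Z,s^+\rangle=\tfrac12\rho^2\langle Y-q^+-\tfrac12s^+,s^+\rangle.$$
We obtain $G+\rho I+\rho J\simeq F$, where
$$\begin{aligned}4F={}&\rho^2(\|q^+\|^2+\|q^-\|^2)+(\rho-\rho^2)\|s^+\|^2+2\rho^3\|s^-\|^2+4\rho\|Y\|^2\\&-2\rho^2\langle q^+,s^+\rangle+2\rho^2\langle Y,2q^-+s^++s^-\rangle.\end{aligned}$$
Because $\rho-\rho^2=\rho^2+\rho^3$, this can be written as
$$\begin{aligned}4F={}&\rho^2\|q^+-s^+\|^2+\rho^2\|q^-+2Y\|^2+\rho\|Y+\rho s^+\|^2\\&+\tfrac\rho2\|Y+2\rho s^-\|^2+\tfrac\rho2(5-8\rho)\|Y\|^2.\end{aligned}\tag{18}$$
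All coefficients in (18) are positive. The last three squares control $s^+$ and $s^-$, so $F\ge16c\|s_k\|^2$ for an absolute constant $c>0$.

Finally,
$$X_k=Z+s^-=-\rho(q^+-s^+)-\tfrac32(Y+\rho s^+)+\tfrac1{2\rho}(Y+2\rho s^-)+\tfrac1{\sqrt2}Y.$$
By (18) and the Cauchy–Schwarz inequality,
$$\|X_k\|^2\le\Bigl(1+\frac9{4\rho}+\frac1{2\rho^3}+\frac1{\rho(5-8\rho)}\Bigr)4F\le(1+5.44+7.04+1.44)\,4F\le60F.$$
Hence $F-\frac1{64}\|X_k\|^2\ge F/16\ge c\|s_k\|^2$, and (13) follows from (17). ■

## 4. Convergence of the RAP-method

Let $\varepsilon>0$. We consider four cases, in each of which the condition on $\lambda_k$ holds for all $k$:

(i) $\lambda_k\in[\varepsilon,\,4-\sqrt5-\varepsilon]$;

(ii) $\lambda_k\in[5/3,\,\lambda^*-\varepsilon]$;

(iii) $\lambda_k\in[\varepsilon,\,\lambda^*-\varepsilon]$, and $\lambda_{k+1}-\lambda_k\to0$;

(iv) $\lambda_k\in[\varepsilon,\,2-\varepsilon]$, and $\dim\mathcal H\le2$.

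Case (iii) includes every constant parameter in $(0,\lambda^*)$. By Theorem 1, the number $\lambda^*$ in (ii) and (iii) cannot be increased if $\dim\mathcal H\ge3$.

**Theorem 9** *In each of the cases (i)–(iv) we have $\sum_k\|Tx_k-x_k\|^2<\infty$ and $\|x_k-P_Bx_k\|\to\delta$, and $(x_k)$ converges weakly to a point of $\operatorname{Fix}T$.*

**Proof.** We may assume that $\varepsilon$ is small. We first show that $\sum_k\|w_k\|^2<\infty$.

In case (i) this follows from Lemma 7, because $U_k\ge0$. In case (iv) it follows from Lemma 3, which gives
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\lambda_k(2-\lambda_k)\|w_k\|^2\quad\text{for }z\in\operatorname{Fix}T.$$

For the other two cases, observe that $\lambda_k\in[5/3,\lambda^*-\varepsilon]$ implies $\varepsilon\le\theta_k\le3\sqrt2-4<1/4$. By (13) and (9), there is $c_1>0$ such that
$$V_k-V_{k+1}\ge c_1\|w_k\|^2\quad\text{whenever }\lambda_k,\lambda_{k+2}\in[5/3,\lambda^*-\varepsilon].\tag{19}$$
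We construct a sequence $(E_k)$ and constants $c_2,C_2>0$ such that, for all large $k$,
$$E_k-E_{k+1}\ge c_2\|w_k\|^2,\qquad E_k\ge-C_2\|w_k\|^2.\tag{20}$$

In case (ii) take $E_k=V_k$.

In case (iii) take $U_k$ from Lemma 7 with $\Lambda=7/4$. Let $\chi:\mathbb R\to[0,1]$ be a Lipschitz function equal to $0$ on $(-\infty,1.7]$ and to $1$ on $[7/4,\infty)$. Put $\chi_k=\chi(\lambda_k)$ and $E_k=(1-\chi_k)U_k+\chi_kV_k$. Then
$$E_k-E_{k+1}=(1-\chi_k)(U_k-U_{k+1})+\chi_k(V_k-V_{k+1})+(\chi_k-\chi_{k+1})(V_{k+1}-U_{k+1}).$$
If $\chi_k<1$, Lemma 7 applies. If $\chi_k>0$ and $k$ is large, (19) applies. By (12) and (8), the last term is at most $o(1)\|w_k\|^2$ in absolute value. This proves the first part of (20), and the second part follows from (12).

To use (20), we need a bounded subsequence of $(w_k)$. For any $\lambda_k\in[\varepsilon,1.9]$, inequality (6) gives
$$(\lambda_k-1)\|w_k\|^2-(\|u_k\|-\delta)^2\le-\tfrac1{10}\|u_k\|^2+2\delta\|u_k\|\le-\tfrac1{20}\|u_k\|^2+20\delta^2.$$
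Summing (10), we obtain
$$\varepsilon\sum_{k<N}\|u_k\|^2\le20\|x_0-z\|^2+800N\delta^2.\tag{21}$$
Thus $\liminf_k\|w_k\|\le\liminf_k\|u_k\|<\infty$. The eventually nonincreasing sequence $(E_k)$ is therefore bounded below, and (20) yields $\sum_k\|w_k\|^2<\infty$.

In all four cases, (10) now shows that $\sum_k(\|u_k\|-\delta)^2<\infty$ and that $\|x_k-z\|$ converges for every $z\in\operatorname{Fix}T$. Since $T$ is nonexpansive and $x_k-Tx_k\to0$, every weak cluster point of $(x_k)$ lies in $\operatorname{Fix}T$, by the demiclosedness principle. These two properties imply weak convergence to a point of $\operatorname{Fix}T$, by Opial's lemma (see [BC17] for both facts). ■

## 5. The RAP-method at and above the critical parameter

In the example of Theorem 1, the ratio of the size of the cycle to $\delta$ tends to zero as $\Lambda\downarrow\lambda^*$. We show that this is unavoidable and that the order in (3) is the largest possible.

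**Lemma 10** *If $\lambda_k\le1.9$, then $\|w_k\|^2\le50\|u_k\|\,\|s_k\|$.*

**Proof.** We use the abbreviations from the proof of Lemma 6 and put $g=w'-w=s-2w$. By (6),
$$\langle v+v',s\rangle+\langle p,g\rangle=2\langle v,w\rangle+2\langle v',w'\rangle\le0.$$
Further,
$$\langle g,\tau+p\rangle=\langle u'-u,y'-y\rangle+\langle p,\tau\rangle+\|p\|^2\ge0.$$
Hence $\langle g,\tau\rangle\ge\langle v+v',s\rangle$. Since $g=(x'-x)-\tau$, inequality (8) gives
$$\|g\|^2\le\lambda_k\|w\|\,\|g\|+\|v+v'\|\,\|s\|.$$
Now use $\|g\|^2\ge4\|w\|^2-4\|w\|\|s\|$ and $\|g\|\le2\|w\|+\|s\|$. We obtain
$$2(2-\lambda_k)\|w\|^2\le(6\|w\|+\|v\|+\|v'\|)\,\|s\|\le10\|u\|\,\|s\|,$$
because $\|w\|,\|v\|\le\|u\|$ and $\|v'\|\le\|v\|+\|p\|\le3\|u\|$. ■

**Theorem 11** *Let $\lambda_k=\lambda$ for all $k$.*

*(a) If $\lambda=\lambda^*$, then $\|Tx_k-x_k\|\to0$ and $\|x_k-P_Bx_k\|\to\delta$.*

*(b) There is an absolute constant $K$ such that, for $\lambda^*<\lambda\le1.9$,*
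$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\|Tx_k-x_k\|^2\le K(\lambda-\lambda^*)\delta^2.$$
*For each such $\lambda$ there is an example in $\mathbb R^3$, with $\delta>0$, in which the left-hand side is at least $6(\lambda-\lambda^*)\delta^2$.*

**Proof.** Inequality (21) holds with $\varepsilon=1$. Hence there is $M<\infty$ such that, for each $N\ge1$, some integer $n\in[N,2N)$ satisfies $\|w_n\|^2\le M$. By (12), $V_n\ge-CM$ for these $n$.

(a) Here $\theta_k=0$. By (13), the sequence $(V_k)$ is nonincreasing. It therefore converges, and $s_k\to0$. From $V_k\le V_0$, (12) and $u_k=w_k-v_k$ we get $\|u_k\|\le L(1+\|w_k\|)$ with $L$ independent of $k$. Lemma 10 gives
$$\|w_k\|^2\le50L(1+\|w_k\|)\|s_k\|,$$
so $w_k\to0$.

By (12), $\|v_k\|$ converges to a number $\delta'\ge\delta$. If $\delta'>\delta$, then (10) would force $\|x_k-z\|^2\to-\infty$. Thus $\delta'=\delta$, and $\|u_k\|\to\delta$.

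(b) Let $m_w$, $m_s$ and $m_u$ be the upper limits of the Cesàro means of $\|w_k\|^2$, $\|s_k\|^2$ and $\|u_k\|^2$. By (6) and (21), $m_w\le m_u\le800\delta^2$.

By (7), $\|e_k\|\le(\lambda-1)\|w_k\|$. Hence
$$\theta_k(1-4\theta_k)\|e_k\|^2\ge-(\lambda-\lambda^*)\bigl(\lambda-1+4(\lambda-\lambda^*)\bigr)\|w_k\|^2\ge-2(\lambda-\lambda^*)\|w_k\|^2.$$
Sum (13) over $k<n$, with $n\in[N,2N)$ chosen as above. This gives
$$c\sum_{k<N}\|s_k\|^2\le V_0+CM+2(\lambda-\lambda^*)\sum_{k<2N}\|w_k\|^2,$$
and so $c\,m_s\le4(\lambda-\lambda^*)m_w$. By Lemma 10 and the Cauchy–Schwarz inequality,
$$m_w^2\le2500\,m_um_s\le2500\cdot800\,\delta^2\cdot\frac4c(\lambda-\lambda^*)\,m_w.$$
This proves the upper bound. The lower bound is (3) with $\Lambda=\lambda$. ■

**Corollary 12** *Let $\dim\mathcal H\ge3$ and $\lambda_k=\lambda>0$ for all $k$. Then $\|x_k-P_Bx_k\|\to\delta$ for all nonempty closed convex $A,B\subset\mathcal H$ with attained distance and all $x_0\in A$ if and only if $\lambda\le2\sqrt2-1$.*

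**Proof.** Sufficiency follows from Theorem 9 in case (iii) and from Theorem 11(a). For necessity, place the example of Theorem 1 in a three-dimensional subspace of $\mathcal H$. ■

**Remark 13** Two questions are not settled here. At $\lambda=\lambda^*$, Theorem 11(a) excludes cycles and shows that all weak cluster points are solutions, but we have not proved weak convergence of the whole sequence. For completely arbitrary sequences $\lambda_k\in[\varepsilon,\Lambda]$ in dimension at least three, our results only place the critical value of $\Lambda$ between $4-\sqrt5=1.763\ldots$ and $\lambda^*=1.828\ldots$
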